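# Optimum Cyclic Scheduling for Age of Information Is PSPACE-Complete and Has No Closed Form with Thirteen Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a work-conserving server that polls $N$ generate-at-will sources over an error-free channel in order to minimize the weighted sum age of information (AoI). Gamgam, Akar and Ulukus found the optimum cyclic scheduler in closed form for $N=2$ and left larger $N$ open. We prove that for every fixed $N\ge 13$, deciding whether a cyclic scheduler can meet a given AoI bound is PSPACE-complete. The input consists of the weights and the means and variances of the service times, as rationals in binary. Without any complexity assumption, it follows that for $N\ge13$ the optimum AoI has no closed form in arithmetic operations, roots, rounding and case distinctions. PSPACE-hardness also holds for work-conserving age-aware scheduling with the same number of sources. The results concern exact optimization. The hard instances have exponentially large parameters, which is necessary unless P = PSPACE.

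## I. Introduction

A base station that collects status updates over one channel must decide in which order to poll its sources. A cyclic scheduler makes this decision offline: it stores a finite pattern and repeats it. Its weighted sum AoI, called the system AoI, depends on three numbers per source, namely the weight and the first two moments of the service time.

Gamgam, Akar and Ulukus [1] determined the best pattern for two sources. It consists of a run of one source followed by one update of the other, and the run length comes from rounding an expression with a square root. They state the case $N>2$ as an open problem and propose a search heuristic for it.

One might hope to continue their work one value of $N$ at a time, with a longer formula or at least an efficient exact algorithm for each. Known hardness results do not exclude this, because their number of sources grows with the instance. Moreover, integer programming becomes tractable once the dimension is fixed [2].

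We show that this program stops no later than $N=13$. Our contributions, for every fixed $N\ge13$, are the following.

- Deciding whether the optimum cyclic system AoI is at most a given number is PSPACE-complete for binary-encoded parameters. This holds even if all but three sources have deterministic service times (Theorem 1).
- Neither the optimum AoI nor an optimum pattern has a closed form of the kind found in [1]. The notion is defined in Section VII, and the result is unconditional (Theorem 2).
- Computing the optimum over all work-conserving age-aware schedulers is PSPACE-hard, even if each service time takes at most two values (Theorem 3).

The proof uses a distinctive feature of [1], the effect of second moments. Suitable variances make three sources almost periodic, with slightly different periods, so that they pass one another like the hands of a clock. The other ten sources must fill the time between them exactly. The offsets of two hands then act as registers, and each time these two hands cross, the filling enforces a congruence between the registers. Two alternating congruences suffice to simulate polynomial space.

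Section II reviews related work and Section III gives the model. Section IV relates the system AoI to constraints on the gaps between transmissions. Section V proves hardness of an arithmetic iteration, and Section VI embeds it in thirteen sources. Section VII treats closed forms and age-aware schedulers. Section VIII concludes.

## II. Related Work

The two-source analysis of [1] is extended to packet drops in [3]. Cyclic schedulers for many sources are constructed in [4], [5], and age-aware index policies in [6], [7]. These constructions are not exactly optimum in general. Age-optimal link scheduling is shown to be NP-hard in [8], in a different model and with a growing number of links.

Objectives that are quadratic in the gaps also arise in maintenance scheduling [9], [10] and data broadcast [11]. Kenyon and Schabanel [11] prove strong NP-hardness for broadcast with non-uniform transmission times. For pinwheel scheduling, Kleinberg and Mishra [12] recently proved NP-hardness and Fotakis et al. [13] proved PSPACE-completeness. In all these reductions the number of jobs grows. We know of no earlier hardness result for the model of [1] with a fixed number of sources.

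We borrow two ideas from this literature. Bounding the gaps to obtain a finite state graph is due to [9]. Tuning costs so that a lower bound is met only by prescribed gaps appears in [10].

Hardness with few variables is known for short Presburger arithmetic [14] and for two-clock timed automata, whose control graphs grow [15]. The iteration of piecewise linear integer maps is studied in [16]. Threshold recurrences with memory, which we use in Section V, go back to [17], and unfolding a network in time on one delayed unit is a known idea [18]. We prove the version that we need.

## III. System Model

We use the cyclic generate-at-will (C-GAW) model of [1]. Source $n\in\{1,\dots,N\}$ has weight $w_n>0$, with $\sum_n w_n=1$. Its service times are i.i.d. with mean $s_n>0$ and variance $v_n\ge0$, and different sources are independent. Every such pair $(s_n,v_n)$ is realized by a gamma or deterministic distribution.

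A polled source takes a fresh sample, which is delivered at the end of its service. The next service then starts immediately. The age of a source is the time since its latest delivered sample was taken.

A *pattern* $P$ is a finite cyclic word in which every source appears. Let $A(P)$ be the weighted sum of the time-average ages when $P$ is repeated, and let $A^*=\inf_P A(P)$.

The problem $\mathrm{CGAW}_N$ is the following: given rationals $w_n,s_n,v_n$ and $\bar A$ in binary, is there a pattern with $A(P)\le\bar A$? After a change of time unit, we may assume that the $s_n$ are integers.

## IV. Analytical Method

Lay out a pattern on a time axis, giving each appearance of source $n$ the *length* $s_n$. Let $L$ be the total length of one cycle. A *gap* of source $n$ is the distance between two consecutive starts of $n$. The multiset $\mathcal G_n$ of its gaps in one cycle sums to $L$. In this notation, the mean AoI formula of [1, Sec. IV] reads

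$$A(P)=\sum_n w_ns_n+\frac1{2L}\sum_n\sum_{g\in\mathcal G_n}\big(w_ng^2+v_n\big).\tag{1}$$

Indeed, the mean age of source $n$ is $s_n$ plus the sum of the second moments of its inter-delivery times in a cycle, divided by $2L$. These times have the means $g\in\mathcal G_n$, and their variances add up to the variance of the whole cycle.

**Lemma 1.** *Let the $s_n$ be integers and let $G=\lceil16(s_{\max}+v_{\max})/w_{\min}\rceil$. Some pattern with at most $G^N$ entries attains $A^*$. The problem $\mathrm{CGAW}_N$ is in PSPACE, and for fixed $N$ it can be solved in time polynomial in $G$ and the input length.*

*Proof.* Suppose that the longest gap $g$ of a pattern exceeds $G$, and that it belongs to source $n$. Split it at a boundary between entries into $g_1+g_2$ with $|g_1-g_2|\le s_{\max}$, so that $g_1g_2\ge3g^2/16$. Insert $n$ there.

The gap $g$ is replaced by $g_1$ and $g_2+s_n$, and one gap of every other source grows by $s_n$. The double sum in (1) therefore changes by at most

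$$-\tfrac38w_{\min}g^2+2gs_{\max}+s_{\max}^2+v_{\max}\le-1,$$

while $L$ increases. The double sum is positive, so finitely many insertions give a better pattern with all gaps at most $G$.

Before each entry, record the times $e_n$ since the latest start of each source. Patterns with gaps at most $G$ are the closed walks of a graph on $\{1,\dots,G\}^N$, in which serving $n$ costs $w_ne_n^2+v_n$ and takes time $s_n$. The minimum cost-to-time ratio is attained on a simple cycle, and can be found in time polynomial in the size of the graph [19]. A cycle can also be guessed edge by edge in polynomial space, so Savitch's theorem [20] gives membership in PSPACE. ∎

We next use the variances to prescribe gaps. Call three sources $F,X,Y$ *markers* and the others *tokens*. Given positive integers $\tau_F,\tau_X,\tau_Y$, put

$$\tau_F^+=\tau_F,\qquad \tau_X^+=\tau_X+1,\qquad \tau_Y^+=\tau_Y+1.$$

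A pattern is *legal* if every gap of each marker $n$ lies in $\{\tau_n,\tau_n^+\}$. Tokens are required only to appear.

**Lemma 2.** *Let the $s_n$ be integers, and let $\Lambda$ be an integer that bounds all $s_n$ and $\tau_n^+$. Give each token weight $\varepsilon=1/(200N^2\Lambda^5)$ and variance $0$. Give each marker weight $w=(1-(N-3)\varepsilon)/3$ and variance $w\tau_n\tau_n^+$. Put*

$$A_0=\sum_nw_ns_n+\frac w2\sum_{n\in\{F,X,Y\}}(\tau_n+\tau_n^+),\qquad\Gamma=N\varepsilon\Lambda.$$

*If there is a legal pattern with $L\le\Lambda$, then $A^*\le A_0+\Gamma/2$. If there is no legal pattern at all, then $A^*>A_0+\Gamma$.*

*Proof.* By (1), $A(P)=A_0+(w\Pi+\varepsilon\Sigma)/(2L)$, where

$$\Pi=\sum_{\text{markers }n}\ \sum_{g\in\mathcal G_n}(g-\tau_n)(g-\tau_n^+),\qquad\Sigma=\sum_{\text{tokens }n}\ \sum_{g\in\mathcal G_n}g^2 .$$

Every term of $\Pi$ is nonnegative, because gaps are integers. A legal pattern has $\Pi=0$ and $\Sigma\le NL^2$. This proves the first claim.

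For the second, suppose that no legal pattern exists but $A(P)\le A_0+\Gamma$. Since $w\ge1/4$, we have $\Pi\le8\Gamma L$ and $\Sigma\le2N\Lambda L$.

Let the *state* before an entry be $(e_F,e_X,e_Y)$. Call the entry *bad* if some $e_n>\tau_n^+$, or if it is a marker $n$ with $e_n<\tau_n$. A gap $g>\tau_n^+$ causes at most $g-\tau_n^+$ bad entries, and a gap $g<\tau_n$ causes one. So the number of bad entries is between $1$ and $\Pi$.

Cut $P$ after each bad entry. Divide each piece from left to right into blocks, ending a block as soon as it contains every token or the piece ends. Two non-final blocks of a piece cannot start in the same state. Otherwise the word from one start to the other would contain every source and would be legal when repeated. Each piece thus has at most $\Lambda^3+1$ blocks, and the total number $J$ of blocks satisfies

$$J\le2\Lambda^3\Pi\le L/(12N\Lambda).$$

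Without its last entry, a block misses some token, so it lies inside a gap of that token. These shortened blocks are disjoint and have total length at least $L-J\Lambda\ge L/2$. By the Cauchy–Schwarz inequality, $\Sigma\ge L^2/(4J)\ge3N\Lambda L$, a contradiction. The claim follows because $A^*$ is attained. ∎

## V. An Iteration with Two Moduli

For integers $p,q,c,d,\theta$ with $p,q\ge2$, define a map on $\{0,\dots,q-1\}$ by

$$\Phi(z)=\Big(c\,\big((z-\theta)\bmod p\big)+d\Big)\bmod q.\tag{2}$$

We say that $\Phi$ *returns* if $\Phi^t(0)=0$ for some $t\ge1$. Here and below we use the fact that iterated sums, iterated products and quotients of binary integers are computable in logarithmic space [21].

**Lemma 3.** *Deciding whether $\Phi$ returns is PSPACE-hard under logarithmic-space reductions, even when $p$ is odd and $q$ is a power of two.*

*Proof. Step 1: a threshold network.* Take a deterministic polynomial-space machine and an input. We may assume that the start state is never re-entered and that there is a unique accepting configuration. Encode configurations cell by cell, flipping bits so that the initial one is the zero string.

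Let $f$ send each non-halting configuration to its successor within the space bound, send the accepting configuration to zero, and fix all other strings. The accepting configuration is then the only preimage of zero, and zero is periodic under $f$ exactly when the machine accepts.

The map $f$ has a constant-depth circuit of NOR gates with unbounded fan-in, which can be built and evaluated in logarithmic space. By adding double negations, we arrange that the output gates read only internal gates and feed no gate. Now replace each circuit input by the corresponding output gate.

Form a network with nodes $1,\dots,m$. These are four clock nodes, then the gates in their original topological order with the outputs last, and finally a detector. The edges have weights $\pm1$:

- A clock node receives $+1$ from each of the other three clocks.
- A gate receives $+1$ from three clocks and $-1$ from each of its inputs.
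- The detector receives $+1$ from all four clocks and $-1$ from each output gate.

There are no self-loops. The nodes are updated cyclically in order, and a node takes the value $1$ if its weighted input sum is at least $3$, and $0$ otherwise. With the clocks equal to $1$, each sweep applies $f$ once.

Start just before the detector's update, with the clocks equal to $1$ and the gates holding their values on the accepting configuration. The input sum is then $4$. Every later input sum is at most $3$, except at a detector update at which all outputs are zero. At such an update the sum is $4$, and nodes $1,\dots,m-1$ hold their starting values. Such an update occurs exactly when the machine accepts.

*Step 2: one recurrence.* Put $\sigma_j=j+4m^2j^2+16m^4j^3$ and $H=3\sigma_m+1$. A sum of three $\sigma_j$, taken modulo $H$, determines the first three power sums of the indices, and hence their multiset. The same follows for sums of two.

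Update node $j$ at the times $t\equiv\sigma_j\pmod H$, and let $\beta_t$ be the value produced. Put $\beta_t=0$ at all other times. We start at $t_0=\sigma_m$, with the preceding $H-1$ bits given by the starting values.

Assign to an edge $j\to l$ the lag $\lambda=(\sigma_l-\sigma_j)\bmod H$. Distinct edges have distinct nonzero lags. Let $\alpha_\lambda$ be the weight of the edge with lag $\lambda$, or zero if there is none, and put

$$V_t=\sum_\lambda\alpha_\lambda\beta_{t-\lambda}.$$

A nonzero term requires an edge $j\to l$ and a node $i$ with $t\equiv\sigma_i+\sigma_l-\sigma_j$. There are two cases.

- If $t\equiv\sigma_k$, then $\{k,j\}=\{i,l\}$, so $l=k$ and $i=j$. Thus $V_t$ is the input sum of node $k$.
- If $t$ is not an update time, then $j\notin\{i,l\}$. The uniqueness of triple sums shows that $t$ determines $j$ and $\{i,l\}$. There are at most two nonzero terms, so $V_t\le2$.

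Hence, for all $t\ge t_0$, we have $\beta_t=1$ if and only if $V_t\ge3$.

*Step 3: one integer.* Let $\ell$ be the largest lag of an edge. Let $c$ be the least power of two with $c\ge8\ell$, and let $q=c^{\ell+1}$. Define

$$W_t=\sum_{k=0}^{\ell-1}c^{\ell-k}\sum_{\lambda>k}\alpha_\lambda\beta_{t+k-\lambda},\qquad C=\sum_{\lambda=1}^{\ell}\alpha_\lambda c^{\ell-\lambda}.$$

Then $C$ is odd, and

$$|W_t-V_tc^\ell|<c^\ell/4,\qquad W_{t+1}=cW_t-qV_t+cC\beta_t.\tag{3}$$

Put $z_t=W_{t_0}-W_t$ and $\theta=W_{t_0}-\frac52c^\ell$, so that $0<\theta<q$. If $V_t=4$, the preceding $H-1$ bits are the starting ones, so $z_t=0$. Otherwise $-\ell\le V_t\le3$, and (3) gives $0<z_t<q$. Also by (3), $\beta_t=1$ if and only if $z_t<\theta$.

Choose the odd integer $p\in(q,2q)$ with $p\equiv-C\pmod q$. Then $(z_t-\theta)\bmod p=z_t-\theta+p\beta_t$. With $d=c\theta+(1-c)W_{t_0}$, equation (3) becomes $z_{t+1}=\Phi(z_t)$. So $\Phi$ returns exactly when the machine accepts.

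Since $\ell<H$ is polynomial in the input length, all these numbers have polynomially many bits and are computable in logarithmic space. ∎

## VI. Optimum C-GAW Server for Thirteen Sources

Fix a map (2) with $p$ odd and $q$ a power of two. We construct thirteen sources that admit a legal pattern exactly when $\Phi$ returns.

### A. The Sources

By the Chinese remainder theorem, choose $a\in[1,pq]$ and $b\in[p^2q,2p^2q)$ with

$$a\equiv c,\quad b\equiv-d\pmod q,\qquad a\equiv1,\quad b\equiv\theta\pmod p.$$

For $0\le i,i'<p$ and $0\le z<q$, we then have

$$\begin{aligned}q\mid z-ai+b&\iff z=(ci+d)\bmod q,\\ p\mid ai'-z+b&\iff i'=(z-\theta)\bmod p.\end{aligned}\tag{4}$$

Define

$$h=3p^2q,\qquad T=400h,\qquad B=T^4,\qquad u=B^7,$$

$$D=hB-2a(p-1)+2(q-1).$$

Both $z-ai+b$ and $ai'-z+b$ lie in $[0,h]$. Constants in the $O(\cdot)$ terms of this section are absolute and below $100$.

There are eight *short tokens*, in four pairs:

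| Pair | Longer length | Shorter length |
|---|---|---|
| 1 | $M_1=B^3$ | $M_1-2q$ |
| 2 | $M_2=B^3+B$ | $M_2-2p$ |
| 3 | $M_3=B^3+B^2$ | $M_3-2$ |
| 4 | $M_4=M_3+D$ | $M_4-2a$ |

The halves of these lengths are integers below $B^3$ with greatest common divisor $1$. Every residue modulo the smallest half is reached by a sum of fewer than $B^3$ halves. Hence every even integer that is at least $u$ is a sum of short token lengths.

Put

$$\begin{aligned}c_X&=(2h+1)M_4-2a(p-1),&\kappa_1&=hM_1-2b+(h+1)D,\\ c_Y&=(2h+1)M_3-2(q-1),&\kappa_2&=hM_2-2b-(h+1)D.\end{aligned}$$

The choice of $D$ gives $\kappa_1-c_X=\kappa_2-c_Y$. The three markers have lengths

$$s_F=uT+\kappa_1-c_X,\qquad s_X=u(T+2)+2h-\kappa_1,\qquad s_Y=u(T-2)+2h-\kappa_2.$$

With $\delta_X=2u(T+1)+2h$ and $\delta_Y=2u(T-1)+2h$, their prescribed gaps are

$$\tau_F=2u(T^2-1)+2hT,\qquad\tau_X=\tau_F+\delta_X,\qquad\tau_Y=\tau_F-\delta_Y.$$

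These satisfy

$$(T-1)\tau_X=(T+1)\tau_Y=T\tau_F-2h.\tag{5}$$

Finally, there are two *long tokens* $U$ and $Z$. The length $s_U$ is the least odd integer above $\tau_F/3$, and

$$s_Z=\Omega+(h+1)M_3,\qquad\text{where }\ \Omega=\tau_F-(T/4+1)\delta_Y .$$

Here $\Omega$ is close to $3\tau_F/4$. All three $\tau_n$ are even, and $s_U$ is the only odd length. The token $U$ will allow a register to change, and $Z$ will detect the value $z=0$.

### B. Layout of a Legal Pattern

Repeat a pattern in both directions of time. A *space* is the interval from the end of one marker to the start of the next marker. It is *tight* if it is shorter than $u$, in which case it contains only short tokens.

Define the *nominal centres*

$$\begin{aligned}\hat F_k&=2u(T^2-1)k,\\ \hat X_k&=\hat F_k+u(T+1)(2k+1),\\ \hat Y_k&=\hat F_k+u(T-1)(T-1-2k).\end{aligned}\tag{6}$$

These are three arithmetic progressions, with differences

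$$\begin{aligned}\hat X_k-\hat F_l&=u(T+1)\,[\,1+2Tk-2(T-1)l\,],\\ \hat Y_k-\hat F_l&=u(T-1)\,[\,T-1+2Tk-2(T+1)l\,],\\ \hat X_k-\hat Y_l&=uT\,[\,3-T+2(T+1)k-2(T-1)l\,].\end{aligned}\tag{7}$$

Each bracket is odd. The factor in front of it is, up to $O(B^4)$, half the sum of the two marker lengths. The nominal layout repeats after $T$ appearances of $F$, $T-1$ of $X$ and $T+1$ of $Y$.

**Lemma 4.** *In a legal pattern, some $F$ is followed by a tight space and then an $X$. Give any such pair the index $0$, and put the origin at the centre of this $F$. Then the appearances of $Y$ can be numbered so that all marker centres with $|k|\le2T$ are within $O(B^4)$ of (6).*

*Proof.* Take one appearance of each of $F,X,Y$, with centres $\phi,\xi,\eta$ within $2\tau_F$ of one another. Each marker gap differs from the step of its progression in (6) by less than $T^2$. For $10T$ appearances in either direction, the centres therefore stay within $B$ of the progressions through $\phi,\xi,\eta$ with these steps.

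For the pairs $FX$, $FY$ and $XY$, the two steps have greatest common divisor $2\gamma$, where $\gamma$ is $u(T+1)$, $u(T-1)$ and $uT$, respectively. Every number in $[-2\gamma,2\gamma]$ that is congruent to the initial difference modulo $2\gamma$ occurs as a difference of two terms with indices in $[-2T,2T]$.

Transmissions do not overlap, so each such number has absolute value at least $\gamma-O(B^4)$. Hence each initial difference is an odd multiple of its $\gamma$, up to $O(B^4)$. In particular, some $X$ follows an $F$ after a space of length $O(B^4)$.

Now let $\phi$ and $\xi$ belong to any pair as in the statement. Then $\xi-\phi=u(T+1)+O(B^4)$, and $\eta-\phi=u(T-1)(2j+1)+O(B^4)$ for some integer $j$. Since $u=B^7$, the condition on $\xi-\eta$ forces

$$T+1-(T-1)(2j+1)=2j+2-2jT$$

to be an odd multiple of $T$. So $j\equiv T/2-1\pmod T$. Moving to the next $Y$ adds $T$ to $j$, so a shift by a few appearances gives $j=T/2-1$. This is (6). ∎

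From now on, $F_k,X_k,Y_k$ denote start times. The interval $[F_0,F_T)$ is a *round*. Each bracket in (7) takes each of the values $\pm1$ once per repetition. Up to repetition, there are thus exactly six tight spaces, of lengths

$$\begin{aligned}x&=X_0-F_0-s_F,&\bar x&=F_{-1}-X_{-1}-s_X,\\ y&=Y_{T/2-1}-F_{T/2-1}-s_F,&\bar y&=F_{T/2}-Y_{T/2}-s_Y,\\ r&=Y_{T/4-1}-X_{T/4-1}-s_X,&r'&=X_{3T/4-1}-Y_{3T/4}-s_Y.\end{aligned}$$

The next round begins with the pair $F_T,X_{T-1}$, and we write $x'$ for its value of $x$. Lemma 4 applies afresh to that pair. The rounds therefore tile the time axis and form a periodic sequence.

**Lemma 5.** *In each round of a legal pattern,*

$$\begin{aligned}X_{k+1}-X_k&=\tau_X&&(-T/4\le k<T/4),\\ Y_{k+1}-Y_k&=\tau_Y&&(T/4-1\le k<3T/4).\end{aligned}\tag{8}$$

*Consequently,*

$$x+\bar x=c_X,\qquad y+\bar y=c_Y,\qquad r=y-x+\kappa_1,\qquad r'=x'-y+\kappa_2.\tag{9}$$

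*The space before $F_{T/4}$ has length $\Omega+\bar y$, and the space after $F_{3T/4-1}$ has length $\Omega+y$. All other spaces of the round are shorter than $\Omega$.*

*Proof.* By (6), $|X_k-F_k|<\tau_F/3$ for $|k|\le T/4$. The token $U$ does not fit between these two starts, so $X_k-F_k$ is even. As $\tau_F$ is even, the gaps of $X$ in this range are even, and so they equal $\tau_X$. The same argument applies to $Y_k-F_k$ for $T/4-1\le k\le3T/4$. This proves (8).

Applying (8) in this round and the next gives

$$\begin{aligned}x+\bar x&=\delta_X-s_F-s_X,\\ y+\bar y&=\delta_Y-s_F-s_Y,\\ r&=y-x+\tfrac T4\delta_Y-(\tfrac T4-1)\delta_X-s_X,\\ r'&=x'-y-\tfrac T4\delta_X+(\tfrac T4+1)\delta_Y-s_Y.\end{aligned}$$

Substituting the definitions yields (9). In the same way,

$$F_{T/4}-Y_{T/4-1}-s_Y=\Omega+\bar y,\qquad Y_{3T/4}-F_{3T/4-1}-s_F=\Omega+y.$$

By (6), neither interval contains a marker.

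We bound the other spaces in the nominal layout, where all lengths are correct up to $O(B^4)$. Call $[\hat F_k,\hat F_{k+1}]$ frame $k$. For $0\le k<T/2$, both $\hat X_k$ and $\hat Y_k$ lie in the closed first half of frame $k$. So only a space after the later of these two markers can reach $\Omega$.

Measured from $\hat F_k$, the later marker ends at $u(T^2/2+T-2)$ when $k=T/4-1$. For smaller $k$, the marker $Y$ ends at least $2u(T-1)$ later than this. For larger $k$, the marker $X$ ends no earlier than $u(T^2/2+2T+2)$. Since $\bar y=O(B^4)$, all other spaces in these frames are shorter than $\Omega$.

The reflection $t\mapsto\hat F_{-1}-t$ preserves each progression in (6) and maps frame $k$ to frame $-2-k$. Modulo $T$, this covers all remaining frames except frame $-1$, and it maps frame $T/4-1$ to frame $3T/4-1$. Frame $-1$ has $\hat Y_{-1}$ at its midpoint, so its spaces are also shorter than $\Omega$. ∎

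### C. Legal Patterns and Orbits

**Lemma 6.** *If a legal pattern exists, then $\Phi$ returns.*

*Proof.* Each short token has length $B^3+\alpha B^2+\beta B+\lambda$ with $|\lambda|\le h$, where

$$(\alpha,\beta)=(0,0),\ (0,1),\ (1,0),\ (1,h)$$

for pairs 1, 2, 3 and 4. By (5), $|x'-x|\le T$. Then (9) shows that each tight space holds at most $2h+2$ tokens. All coefficients in the equations below are thus $O(h^2)$, which is less than $B/2$. We may therefore compare the coefficients of $B^3,B^2,B$ and $1$ separately.

From $x+\bar x=c_X$, these two spaces together hold $2h+1$ tokens. All are from pair 4, and exactly $p-1$ are of the shorter kind. Likewise, $y$ and $\bar y$ together hold $2h+1$ tokens from pair 3, of which $q-1$ are shorter. So

$$x=m_XM_4-2ai,\qquad y=m_YM_3-2z,\qquad0\le i<p,\quad0\le z<q,$$

where $m_X$ and $m_Y$ count the tokens in $x$ and $y$. Because $|x'-x|\le T$, the count $m_X$ is the same in every round. Write $x'=m_XM_4-2ai'$ and $e=h+1-m_X$. By (9),

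$$\begin{aligned}r&=hM_1+(m_Y-m_X)M_3+eD-2(z-ai+b),\\ r'&=hM_2+(m_X-m_Y)M_3-eD-2(ai'-z+b).\end{aligned}\tag{10}$$

A sum of short tokens has nonnegative coefficients of $B^2$ and $B$. The coefficients of $B^2$ in (10) give $m_X=m_Y$. The coefficients of $B$ are then $eh$ and $(1-e)h$, so $e\in\{0,1\}$.

Reversing a pattern preserves legality and exchanges $x$ with $\bar x$, which replaces $m_X$ by $2h+1-m_X$. We may thus assume $e=0$. Then

$$r=hM_1-2(z-ai+b),\qquad r'=hM_2-2(ai'-z+b).\tag{11}$$

Comparing coefficients once more, $r$ holds $h$ tokens of pair 1 and $r'$ holds $h$ tokens of pair 2. Hence $q\mid z-ai+b$ and $p\mid ai'-z+b$ in every round. By (4), the value of $z$ in the next round is $\Phi(z)$.

The token $Z$ appears in some round. Since $\bar y\le hM_3$, Lemma 5 shows that it can fit only in the space of length $\Omega+y=s_Z-2z$. So $z=0$ in that round. The sequence of rounds is periodic, and therefore $\Phi$ returns. ∎

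**Lemma 7.** *If $\Phi$ returns, there is a legal pattern with $L\le qT\tau_F$.*

*Proof.* Let $(z_t)_{t\in\mathbb Z}$ be the periodic orbit with $z_0=0$. Its period is at most $q$. Put

$$i_t=(z_{t-1}-\theta)\bmod p,\qquad x_t=(h+1)M_4-2ai_t,\qquad y_t=(h+1)M_3-2z_t.$$

*Placing the markers.* Start $F$ at all multiples of $\tau_F$. In round $t$, with indices local to the round, place $X_0$ and $Y_{T/2-1}$ so that $x=x_t$ and $y=y_t$.

By (5), $X$ reaches its prescribed position in the next round if exactly $2h+x_{t+1}-x_t$ of its $T-1$ gaps have the larger value $\tau_X+1$. Similarly, $Y$ needs $2h+y_{t+1}-y_t$ larger gaps among its $T+1$ gaps. Both numbers are even and lie strictly between $0$ and $4h=T/100$. Take the larger gaps consecutively, starting at $X_{T/2}$ and at $Y_T$.

Now (8) holds, and hence so do (9) and (11). In each round the centres are within $O(B^4)$ of (6). The six tight spaces have positive lengths. By (7), any other two markers are separated by more than $u$. So no markers overlap.

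*Filling the tight spaces.* Fill $x$ with $h+1$ tokens of pair 4, of which $i_t$ are shorter. Fill $\bar x$ with $h$ tokens of pair 4, of which $p-1-i_t$ are shorter. Treat $y$ and $\bar y$ in the same way with pair 3.

By (4), the numbers $(z_t-ai_t+b)/q$ and $(ai_{t+1}-z_t+b)/p$ are integers in $[0,h]$. Fill $r$ and $r'$ with $h$ tokens of pairs 1 and 2, respectively, using these numbers of shorter tokens.

*Filling the other spaces.* A space of even length at least $u$ can be filled with short tokens. A space of odd length is adjacent to a marker with an odd start time. Such a marker is either $X_k$ with $T/2<k<T/2+T/100$, or $Y_k$ with $T<k<T+T/100$.

By (6), this marker is within $0.02\tau_F$ of the middle of a frame, and the neighbouring markers are within $0.02\tau_F$ of the ends of that frame. The space is therefore longer than $0.45\tau_F$. Put one $U$ in it, and fill the even remainder with short tokens.

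*Using every source.* Odd spaces occur in every round, so $U$ appears. In round $0$, the space $\Omega+y$ has length exactly $s_Z$, and we fill it with $Z$. In the even space $\Omega+\bar y$, we put one copy of each short token before filling the remainder. One period of the orbit gives the required pattern. ∎

**Theorem 1.** *For every fixed $N\ge13$, $\mathrm{CGAW}_N$ is PSPACE-complete under logarithmic-space reductions. This holds even when all mean service times are integers and only three variances are nonzero.*

*Proof.* Membership is Lemma 1. For hardness, start from Lemma 3 and take the thirteen sources above, together with $N-13$ further tokens of length $s_Z$.

Renaming the extra tokens as $Z$ turns a legal pattern into a legal pattern on thirteen sources. By Lemma 6, no legal pattern exists unless $\Phi$ returns. If $\Phi$ returns, repeat the pattern of Lemma 7 a total of $N-12$ times, using a different copy of $Z$ each time. The result is legal and has length at most $\Lambda=NqT\tau_F$.

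By Lemma 2, $A^*\le A_0+\Gamma/2$ if $\Phi$ returns, and $A^*>A_0+\Gamma$ otherwise.

It remains to check the space used by the reduction. Since $p$ is odd and $q=2^j$ for some $j$, the inverse of $p$ modulo $q$ is $\sum_{k<j}(1-p)^k$. From this inverse and (2), all parameters follow by a bounded number of arithmetic operations. So the reduction runs in logarithmic space. ∎

## VII. Closed Forms and Age-Aware Scheduling

### A. Closed Forms

A *closed form* is a fixed finite expression in the $3N$ parameters and rational constants. It may use $+,-,\times,\div$, real roots, floors, ceilings, minima, maxima and case distinctions by inequalities.

A *template* is an expression built from source indices by concatenation and repetition, such as $(1^{k_1}2)^{k_2}3$. The solution in [1] selects among the templates $1^{k}2$ and $1\,2^{k}$, with closed-form exponents.

**Theorem 2.** *Fix $N\ge13$.*

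1. *No closed form equals $A^*$ on all instances.*
2. *No finite list of templates with closed-form exponents contains an optimum pattern for every instance.*
3. *Unless NP = PSPACE, there is no polynomial bound, in the input length, on the size of the smallest template with binary exponents that describes an optimum pattern.*

*Proof.* For part 1, we show that any closed form can be compared with a rational in logarithmic space. Assign the value $0$ to undefined operations, write ceilings as floors, and evaluate the floors from the inside out.

The argument $\psi$ of each floor is a fixed semialgebraic function of the parameters and the earlier floor values. By the Tarski–Seidenberg theorem, the relations $t=\psi$ and $t\le\psi$ are fixed Boolean combinations of polynomial inequalities with integer coefficients. They can therefore be tested in logarithmic space for rational $t$.

At a given input, $\psi$ is a root of one of the polynomials describing $t=\psi$ that does not vanish identically in $t$. Otherwise this relation would hold on an interval. Roots of rational polynomials of bounded degree can be approximated to any given accuracy in uniform $\mathrm{TC}^0$, and hence in logarithmic space [22]. This leaves a bounded number of candidates for $\lfloor\psi\rfloor$, each with polynomially many bits, and we test them exactly.

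There are boundedly many floors, and the final comparison is one more semialgebraic test. A closed form for $A^*$ would thus put $\mathrm{CGAW}_N$ in logarithmic space. By Theorem 1, the same would hold for all of PSPACE, which contradicts the space hierarchy theorem [20].

For parts 2 and 3, summarize a word by its total length and four numbers per source: the number of appearances, the first start, the last start, and the sum of the squared internal gaps. Concatenation and repetition update this summary by fixed polynomial formulas with case distinctions. The summary determines (1).

A list as in part 2 would therefore give a closed form for $A^*$, namely the minimum over its valid patterns. A template of polynomial size can be evaluated in polynomial time, so a bound as in part 3 would put $\mathrm{CGAW}_N$ in NP. ∎

### B. Age-Aware Scheduling

An age-aware scheduler may choose each source from the entire past, possibly at random. It remains work-conserving and does not interrupt a service. As in [7], we measure it by a ratio of expectations. Its system AoI is the upper limit, as $k\to\infty$, of the expected weighted area under the age curves during the first $k$ services, divided by their expected duration. Let $A^{\mathrm{aw}}$ be the infimum over all such schedulers.

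**Theorem 3.** *For every fixed $N\ge13$, deciding whether $A^{\mathrm{aw}}\le\bar A$ is PSPACE-hard. This holds even when each service time takes at most two values, with all values and probabilities given as rationals in binary.*

*Proof.* Take an instance from Theorem 1, with cyclic optimum $A^*$, and an integer $J\ge v_{\max}$. Put $\delta=v_{\max}/J$. Let a service of source $n$ last $s_n+J$ with probability $v_n/J^2$, and $s_n$ otherwise. We claim that

$$A^*/(1+\delta)\le A^{\mathrm{aw}}\le(1+\delta)^2A^*.\tag{12}$$

The new means lie in $[s_n,(1+\delta)s_n]$ and the new variances are at most $v_n$. So the upper bound follows from (1).

For the lower bound, consider the word formed by the first $k$ choices of any scheduler. Let $L$ and $V$ be the sums of $s_n$ and of $v_n/2$ over its entries. Let $I$ be its weighted age area when every service takes exactly $s_n$ and the initial ages are zero. In that run, all ages are at most $s_{\max}+\sqrt{2I/w_{\min}}$.

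Prefix the word with $1,2,\dots,N$ to obtain a pattern. The ages under this pattern differ from those of the run only during the prefix and, by at most $\sum_ns_n$, before each source's first delivery. Its deterministic area per cycle is thus at most $I+O(1+\sqrt I)$, with constants depending on the instance. By (1),

$$I+V\ge A^*L-O(1+\sqrt I).$$

Either $I\ge A^*L$ or $I=O(k)$. In both cases $I+V\ge A^*L-O(\sqrt k)$.

In the real run, regard each extra duration $J$ as the last part of its service. It contributes area at least $J^2/2$. Outside these extra durations, the real ages are at least those of the deterministic run. By causality, the expected real area is at least $\mathbb E[I+V]$, and the expected duration is at most $(1+\delta)\mathbb E[L]$. Since $L\ge k$, this proves (12).

Choose $J$ so that $\delta\le\Gamma/(20(A_0+1))$, which takes polynomially many bits. Then $A^{\mathrm{aw}}\le A_0+3\Gamma/4$ if and only if $\Phi$ returns. ∎

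## VIII. Conclusions

The two-source solution of [1] has no counterpart for thirteen or more sources. Exact optimization is PSPACE-complete for each such $N$, no closed form in the sense of Section VII exists, and the problem stays PSPACE-hard for age-aware schedulers.

The proof needs a server that cannot idle, three sources with very large variances, and exponentially fine accuracy. It does not exclude efficient approximation, and Lemma 1 gives an exact pseudo-polynomial algorithm for each fixed $N$. We have not settled the cases $3\le N\le12$, nor the fixed-$N$ problem when idling is allowed or when all service times are deterministic.
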